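# Reconstructing Directed Hypergraph Cut Capacity in Pseudo-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hyperarc of a directed hypergraph consists of a tail set and a head set. It leaves a vertex set $X$ if its tail set meets $X$ and its head set meets the complement of $X$. We prove that the cut capacity function of any directed hypergraph with nonnegative integer capacities can be reconstructed exactly from a value oracle, in randomized time polynomial in the number $n$ of vertices and the total capacity. The sizes of the tail and head sets are unrestricted, and the output is a matrix product formula for the function. The total capacity cannot be replaced by the number of hyperarcs: $\Omega(2^n)$ evaluations can be necessary for $\mathrm{O}(n^2)$ hyperarcs with $\mathrm{O}(n)$-bit capacities. We also study realizability with nonnegative capacities, for which Yamaguchi (2014) gave necessary conditions in the undirected case. For a symmetric function given by an undirected hypergraph with signed capacities, it is decidable in polynomial time whether a nonnegative undirected realization exists, and coNP-hard to decide whether a nonnegative directed one exists.

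## 1 Introduction

Networks with nonnegative capacities supply the most familiar set functions $f\colon 2^V\to\mathbb{R}$ that obey the submodular inequality

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y).$$

A network determines its cut capacity function, and there are two basic problems in the opposite direction:

1) *realization*: decide whether a given function comes from a network of a prescribed type, and

2) *reconstruction*: knowing that it does, determine the whole function from few of its values.

Fujishige and Patkar [6] solved the first problem for graphs and for directed hypergraphs in which each hyperarc has a single tail. Yamaguchi [15] solved it for undirected hypergraphs with capacities of arbitrary sign, and left the nonnegative case without a characterization. He also determined the kernel of the map from capacities to cut capacity functions, which has exponential dimension. Thus the contributions of different hyperedges can cancel, and reconstruction can only aim at the function, not at the hypergraph. Both problems depend on how much cancellation remains possible when the capacities are nonnegative.

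We study this question for directed hypergraphs with arbitrary tail and head sets. This is the model used in hypergraph sparsification [10, 14], and it contains all the types above. Our main result (Theorem 3.1) is that, for nonnegative integer capacities with total $W$, the cut capacity function can be reconstructed exactly in randomized time polynomial in $n=|V|$ and $W$. For unit capacities, the time is therefore polynomial in the size of the hypergraph. We know of no earlier polynomial bound for this class, even on the number of evaluations. For general submodular functions, polynomially many evaluations do not even give a constant-factor approximation [9].

The difficulty is that a single hyperarc can contribute a summand that is nonzero on only one of the $2^n$ sets. Moreover, its other summands can be cancelled by $\mathrm{O}(n^2)$ hyperarcs of positive capacity, up to the cut capacity function of a fixed graph. This yields an exponential lower bound when the capacities may have $\mathrm{O}(n)$ bits (Theorem 3.2).

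The algorithm rests on two facts. First, cancellation is expensive: hiding $d$ vertices of a tail or head set requires total capacity exponential in $d$. Second, if a nonzero function is a linear combination of a few subcube indicators, then it is often nonzero on the smallest subcube containing some two of these subcubes.

We then turn to realization, for a symmetric function given by an undirected hypergraph with signed capacities. Every hyperedge of a nonnegative undirected realization differs in at most three vertices from the intersection of two given hyperedges. This gives a polynomial-time test for the case left open in [15] (Theorem 3.3). For directed realizations of the same input, the problem is coNP-hard (Theorem 3.4).

Section 2 fixes notation and reviews earlier work. The results are stated in Section 3 and proved in Section 4.

## 2 Preliminaries

### 2.1 Set functions

Let $V=\{1,\dots,n\}$. We identify $X\subseteq V$ with its characteristic vector $x\in\{0,1\}^n$. We write $[P]$ for the truth value of a statement $P$, and $\log$ for the binary logarithm. For $U\subseteq V$, put

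$$a_U(X):=[U\cap X=\emptyset],\qquad b_U(X):=[U\subseteq X].$$

Braces around singletons are omitted in subscripts. The function $\mathbf 1_Y:=a_{V\setminus Y}\,b_Y$ is $1$ at $Y$ and $0$ elsewhere.

A *literal* is a condition $x_i=0$ or $x_i=1$. A *term* $C$ is a set of literals on distinct coordinates, and $\chi_C$ is the indicator of the subcube on which they all hold. The functions $\chi_C$ are exactly the products $a_Tb_H$ with $T\cap H=\emptyset$. A *$K$-core* of a set of vertices or literals is a subset obtained by deleting at most $K$ elements.

By Möbius inversion, every set function has a unique expansion $f=\sum_{U\subseteq V}f^{(|U|)}(U)\,b_U$. Applying this to $Z\mapsto f(R\setminus Z)$ on a ground set $R\subseteq V$, we obtain unique coefficients $\gamma_R(U)$ such that

$$f(X)=\sum_{U\subseteq R}\gamma_R(U)\,a_U(X)\qquad(X\subseteq R).\tag{1}$$

They are integers if $f$ is integer-valued. Put $\|\gamma_R\|:=\sum_U|\gamma_R(U)|$.

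A *matrix product form* of $f$ consists of rational $r_{i-1}\times r_i$ matrices $M_i(0),M_i(1)$ for $i=1,\dots,n$, where $r_0=r_n=1$, such that

$$f(X)=M_1(x_1)M_2(x_2)\cdots M_n(x_n)\qquad(X\subseteq V).$$

Its *width* is $\max_i r_i$. From such a form, any value of $f$ can be computed in polynomial time.

**Proposition 2.1.** *Given a matrix product form of $f$ and a set $R\subseteq V$, the nonzero coefficients $\gamma_R(U)$ can be listed with polynomial delay.*

*Proof.* We have $M_i(x_i)=M_i(1)+a_i(X)\,(M_i(0)-M_i(1))$. Hence $\gamma_R(U)=N_1\cdots N_n$, where $N_i$ is $M_i(0)$ for $i\notin R$, is $M_i(1)$ for $i\in R\setminus U$, and is $M_i(0)-M_i(1)$ for $i\in U$.

Put $G_n:=1$ and $G_{i-1}:=\sum N_iG_iN_i^{\top}$, where the sum is over the one or two choices at position $i$. For fixed choices at positions $1,\dots,i$, the number $(N_1\cdots N_i)G_i(N_1\cdots N_i)^\top$ is the sum of $\gamma_R(U)^2$ over all completions. A depth-first search can therefore avoid every branch that contains no nonzero coefficient. $\square$

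### 2.2 Hypergraphs

A *hyperarc* is a pair $(T,H)$ of nonempty subsets of $V$ with $|T\cup H|\ge2$. Its *tail set* $T$ and *head set* $H$ may intersect. It is an *arc* if $|T|=|H|=1$. Define

$$\delta_{T,H}:=(1-a_T)(1-b_H)=1-a_T-b_H+a_Tb_H,\tag{2}$$

so that $\delta_{T,H}(X)=1$ exactly when $T\cap X\ne\emptyset\ne H\setminus X$. This function is submodular. Its last summand vanishes if $T\cap H\neq\emptyset$. The same formula gives $\delta_{v,v}=0$ for $v\in V$.

A *directed hypernetwork* $\mathcal N$ is a set of hyperarcs with real capacities $c(T,H)$. Parallel hyperarcs are merged, and those of capacity zero are discarded. Its *cut capacity function* and its *total capacity* are

$$\kappa_{\mathcal N}:=\sum_{(T,H)}c(T,H)\,\delta_{T,H},\qquad W:=\sum_{(T,H)}|c(T,H)|.$$

We say that $\mathcal N$ *realizes* $\kappa_{\mathcal N}$, and we call $\mathcal N$ *nonnegative* or *integral* if its capacities are so.

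An *undirected hypernetwork* has only hyperarcs of the form $(E,E)$. We then call $E$ a *hyperedge* and write $\delta_E:=\delta_{E,E}=1-a_E-b_E$. Its cut capacity function is *symmetric*, that is, invariant under $X\mapsto V\setminus X$.

### 2.3 Previous work

For single tails, nonnegative realizability is a matter of signs.

**Theorem 2.2** (Fujishige and Patkar [6])**.** *A set function $f$ has a nonnegative directed realization whose tail sets are singletons exactly when $f(\emptyset)=f(V)=0$, $f\ge0$, and $f^{(i)}\le0$ for all $i\ge2$.*

**Theorem 2.3** (Yamaguchi [15])**.** *Every symmetric set function $f$ with $f(\emptyset)=0$ has an undirected realization. If it has a nonnegative one, then $f$ is nonnegative and submodular, and $(-1)^if^{(i)}\le0$ for all $i\ge1$. These conditions are not sufficient.*

One signed realization is obtained by averaging the Möbius expansions of $f(X)$ and $f(V\setminus X)$:

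$$f=-\frac12\sum_{|E|\ge2}f^{(|E|)}(E)\,\delta_E.\tag{3}$$

As for reconstruction, Chakrabarty and Huang [2] recover a coverage function with $m$ universe elements from $\mathrm{O}(mn)$ values. This corresponds to a nonnegative undirected hypernetwork whose $m$ hyperedges share a known vertex. Chakrabarty and Liao [3] reconstruct an undirected hypergraph whose $m$ hyperedges have even sizes at most $r$ from $\mathrm{O}_r(m\log n)$ values. Chen, Khanna, and Nagda [4] observe that cut values do not suffice to find a sparsifying subhypergraph, and that this does not exclude a data structure for the cut values.

Methods for sparse Fourier or Möbius expansions [5, 11] do not give polynomial bounds in our setting, because a hyperarc on $r$ vertices can have $2^{\Omega(r)}$ nonzero coefficients in both expansions. Beimel et al. [1] learn functions with small matrix product forms, but they also need an *equivalence oracle*, which supplies a set on which the current guess is wrong. We use the linear algebra behind their method. Our task is to do without the equivalence oracle.

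## 3 Results

### 3.1 Reconstruction from function values

A *value oracle* for $f$ returns $f(X)$ for any requested $X\subseteq V$.

**Theorem 3.1.** *Let $f$ be the cut capacity function of an unknown nonnegative integral directed hypernetwork with $n$ vertices, $m$ hyperarcs, and total capacity $W$. Given $n$, a value oracle for $f$, and $\varepsilon\in(0,1)$, a randomized algorithm outputs, with probability at least $1-\varepsilon$, a matrix product form of $f$ of width at most $3m+1$. Its running time and its number of evaluations are polynomial in $n$, $W$, and $\log(1/\varepsilon)$.*

The algorithm is told neither $m$ nor $W$. When it succeeds, the output is correct on all $2^n$ sets. The next theorem shows that $W$ cannot be replaced by $m$ and $\log W$.

**Theorem 3.2.** *Let $n\ge2$ and $f_0(X):=2^{n+2}|X|\,|V\setminus X|$. Each of the functions $f_0$ and $f_0+\mathbf 1_Y$ $(\emptyset\ne Y\subsetneq V)$ is realized by a nonnegative integral directed hypernetwork with at most $2n^2$ hyperarcs and total capacity at most $n^22^{n+2}$. Any algorithm that reconstructs each of these functions with probability at least $2/3$ makes at least $(2^n-2)/3$ evaluations in expectation on $f_0$.*

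**Remark 1.** Nonnegativity is also needed in Theorem 3.1. For $\emptyset\ne Y\subsetneq V$, put $T:=V\setminus Y$ and take $t\in T$ and $h\in Y$. By (2),

$$\mathbf 1_Y=\delta_{T,Y}-\delta_{T,t}-\delta_{h,Y}+\delta_{h,t}-\delta_{t,h}.$$

Thus five hyperarcs with capacities $\pm1$ can hide an arbitrary set $Y$.

### 3.2 Realizability with nonnegative capacities

In the following decision problems, a symmetric function is given by an undirected hypernetwork with rational capacities of arbitrary sign. This covers the standard forms of [15]. By (3), it also covers a list of the nonzero Möbius coefficients.

**Theorem 3.3.** *Let $\mathcal N$ and $\mathcal N'$ be undirected hypernetworks with the same cut capacity function, and suppose that $\mathcal N'$ is nonnegative. For every hyperedge $E$ of $\mathcal N'$, there are hyperedges $F,F'$ of positive capacity in $\mathcal N$, possibly equal, such that*

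$$|E\mathbin{\triangle}(F\cap F')|\le3.$$

*Given $\mathcal N$ with rational capacities, one can decide in polynomial time whether $\kappa_{\mathcal N}$ has a nonnegative undirected realization, and find one if it exists.*

For general hyperarcs, there is no counterpart of the sign conditions on $f^{(i)}$, $i\ge3$, in Theorems 2.2 and 2.3.

**Theorem 3.4.**

(i) *If $g(\emptyset)=g(V)=0$, then $g(X)+M|X|\,|V\setminus X|$ has a nonnegative directed realization for all sufficiently large $M$.*

(ii) *It is coNP-hard to decide whether $\kappa_{\mathcal N}$ has a nonnegative directed realization, even if $\mathcal N$ is an undirected hypernetwork with signed rational capacities and hyperedges of size at most $4$.*

## 4 Proofs

### 4.1 Locating tail and head sets

We first show that the expansion (1) reveals the part of each tail set that lies in $R$, except for a few vertices. The idea is to evaluate the multilinear extension of $f$ at a point outside the unit cube, chosen so that all large contributions have the same sign.

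Throughout this subsection, $f$ is realized by a nonnegative integral directed hypernetwork $\mathcal N$ of total capacity $W$. For $R\subseteq V$, put

$$\mathcal U_R:=\{\,U\subseteq R\mid\gamma_R(U)\neq0\,\}\cup\{\emptyset\}.$$

**Lemma 4.1.** *Let $(T,H)$ be a hyperarc of $\mathcal N$, let $u\in H$ and $R\subseteq V$, and put $Z:=(T\cap R)-u$. Then some $U\in\mathcal U_R$ satisfies*

$$U-u\subseteq Z\qquad\text{and}\qquad|Z\setminus U|\le\log\bigl(2W+\|\gamma_R\|\bigr).$$

*Proof.* Define $p\in\mathbb R^V$ and a linear functional $\Lambda$ on set functions by

$$p_v:=\begin{cases}-1&(v\in Z)\\0&(v=u\text{ or }v\notin R)\\1&(\text{otherwise}),\end{cases}\qquad\Lambda(g):=\sum_{X\subseteq V}g(X)\prod_{v\in X}p_v\prod_{v\notin X}(1-p_v).$$

For $A,B\subseteq V$, we have

$$\Lambda(a_A)=\prod_{v\in A}(1-p_v)\ge0,\qquad\Lambda(b_B)=\prod_{v\in B}p_v\in\{-1,0,1\}.$$

The value $\Lambda(a_Ab_B)$ is $\Lambda(a_A)\Lambda(b_B)$ if $A\cap B=\emptyset$, and is $0$ otherwise. In both cases it is at most $\Lambda(a_A)$. By (2), every hyperarc $(A,B)$ therefore satisfies

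$$\Lambda(\delta_{A,B})\le1-\Lambda(b_B)\le2.$$

For $(T,H)$ itself, $\Lambda(a_T)=2^{|Z|}$, and $\Lambda(b_H)=0$ because $p_u=0$. Hence $\Lambda(\delta_{T,H})=1-2^{|Z|}$. All capacities are nonnegative and $c(T,H)\ge1$, so

$$\Lambda(f)\le2W-2^{|Z|}.\tag{4}$$

Since $p$ vanishes outside $R$, the value $\Lambda(f)$ depends only on the values of $f$ on subsets of $R$. Thus (1) gives $\Lambda(f)=\sum_{U\subseteq R}\gamma_R(U)\Lambda(a_U)$. For $U\subseteq R$, we have $\Lambda(a_U)=2^{|U-u|}$ if $U-u\subseteq Z$, and $\Lambda(a_U)=0$ otherwise.

Among the sets $U\in\mathcal U_R$ with $U-u\subseteq Z$, choose one that maximizes $|U-u|$. By (4),

$$2^{|Z|}\le2W+\|\gamma_R\|\,2^{|U-u|}\le\bigl(2W+\|\gamma_R\|\bigr)2^{|U-u|}.\qquad\square$$

The norm $\|\gamma_V\|$ can be exponentially large. We avoid this by splitting $V$ at random. For an integer $w\ge1$, put $K_0:=2\log(18w)+1$.

**Lemma 4.2.** *Given a matrix product form of $f$ and an integer $w\ge\max\{W,1\}$, one can compute, with probability at least $1-\varepsilon$, a family $\mathcal T$ of at most $n(16w+1)^2$ sets that contains $\emptyset$ and a $K_0$-core of every tail set of $\mathcal N$. The time is polynomial in the size of the form, $w$, and $\log(1/\varepsilon)$. The same holds for head sets.*

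*Proof.* Choose $R\subseteq V$ uniformly at random. On subsets of $R$, we have

$$\delta_{T,H}=(1-a_{T\cap R})\Bigl(1-[H\subseteq R]\prod_{v\in H}(1-a_v)\Bigr).$$

Expanding with the rule $a_Ua_{U'}=a_{U\cup U'}$ gives

$$\|\gamma_R\|\le\sum_{(T,H)}2\,c(T,H)\bigl(1+2^{|H|}[H\subseteq R]\bigr).$$

The right-hand side has expectation $4W$, and the same holds with $V\setminus R$ in place of $R$. By Markov's inequality, with probability at least $1/2$,

$$\|\gamma_R\|+\|\gamma_{V\setminus R}\|\le16w.\tag{5}$$

The coefficients are integers. We can therefore test (5) by Proposition 2.1, rejecting $R$ as soon as more than $16w$ nonzero coefficients appear. We try $\lceil\log(1/\varepsilon)\rceil$ independent sets $R$. For one that satisfies (5), we output

$$\mathcal T:=\{\,(U\cup U')-u\mid U\in\mathcal U_R,\ U'\in\mathcal U_{V\setminus R},\ u\in V\,\}.$$

Given a hyperarc $(T,H)$, apply Lemma 4.1 to $R$ and to $V\setminus R$ with the same $u\in H$. The resulting set $(U\cup U')-u$ is contained in $T$. Apart from $u$, it misses at most $\log(18w)$ vertices of $T$ on each side, so it is a $K_0$-core of $T$.

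For head sets, use the function $X\mapsto f(V\setminus X)$. It is realized by exchanging the tail and head sets in $\mathcal N$, and a matrix product form is obtained by exchanging $M_i(0)$ and $M_i(1)$. $\square$

### 4.2 Interpolation from approximate terms

Let $\mathcal D$ be a nonempty list of terms. A *$\mathcal D$-sample* is drawn as follows. Choose $D,D'\in\mathcal D$ independently and uniformly, and then choose a uniform point of $\{0,1\}^n$ that satisfies all literals in $D\cap D'$.

The next lemma needs no assumption on the signs or sizes of the coefficients. Its accounting of forced coordinates is borrowed from the satisfiability coding lemma of Paturi, Pudlák, and Zane [13].

**Lemma 4.3.** *Let $g=\sum_{j=1}^s\lambda_j\chi_{C_j}$ be a nonzero function, and suppose that $\mathcal D$ contains a $K$-core of each term $C_j$. Then $g$ is nonzero at a $\mathcal D$-sample with probability at least*

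$$\eta:=\bigl(s\,2^K|\mathcal D|\bigr)^{-2}.$$

*Proof.* Let $\Omega:=\{\,y\mid g(y)\ne0\,\}$. For $y\in\Omega$, call a coordinate $i$ *forced* if no point of $\Omega$ agrees with $y$ on $1,\dots,i-1$ and differs from it at $i$. Let $P(y)$ be the set of forced coordinates.

Generate a point of $\Omega$ coordinate by coordinate, tossing a fair coin whenever both values can be extended to a point of $\Omega$. This produces $y$ with probability $2^{|P(y)|-n}$, so

$$\sum_{y\in\Omega}2^{|P(y)|-n}=1.\tag{6}$$

Fix $y\in\Omega$ and write $P:=P(y)$. No other point of $\Omega$ agrees with $y$ outside $P$, since the first coordinate at which it differed from $y$ would not be forced.

*Claim. For every $Q\subseteq P$, some term $C_j$ contradicts $y$ at no coordinate outside $Q$ and contains the literal $x_i=y_i$ for all but at most $\log s$ coordinates $i\in Q$.*

To see this, fix the coordinates outside $Q$ as in $y$, and put $\ell_i:=[x_i=y_i]$. We obtain an identity

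$$g(y)\prod_{i\in Q}\ell_i=\sum_{j\in J}\lambda_j\prod_{i\in Q}\phi_{ji},\qquad\phi_{ji}\in\{\ell_i,\ 1-\ell_i,\ 1\},$$

where $J$ indexes the terms that do not contradict $y$ outside $Q$. Let $d_j$ be the number of $i\in Q$ with $\phi_{ji}\ne\ell_i$.

For each $i\in Q$, choose independently and uniformly one of the two functionals

$$\phi\mapsto\phi(y_i),\qquad\phi\mapsto\phi(y_i)-\phi(1-y_i)$$

on functions of $x_i$. Both send $\ell_i$ to $1$. The first annihilates $1-\ell_i$, and the second annihilates $1$. Their tensor product always sends the left-hand side to $g(y)\neq0$. It sends the $j$-th summand to a nonzero number with probability at most $2^{-d_j}$. Hence $\sum_{j\in J}2^{-d_j}\ge1$, and some $d_j$ is at most $\log s$. This proves the claim.

Apply the claim with $Q=P$. We get a term $C$ and the set $B\subseteq P$ of coordinates at which $C$ lacks the literal of $y$, with $|B|\le\log s$. Apply it again with $Q=P\setminus B$. We get a term $C'$ and a corresponding set $B'\subseteq P\setminus B$, with $|B'|\le\log s$.

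The term $C$ can contradict $y$ only on $B$, and $C'$ only on $B'$. These sets are disjoint, so $y$ satisfies every literal in $C\cap C'$. Moreover, $|C\cap C'|\ge|P|-2\log s$.

Let $D,D'\in\mathcal D$ be $K$-cores of $C,C'$. Then $y$ satisfies $D\cap D'$, and $|D\cap D'|\ge|P|-2\log s-2K$. A $\mathcal D$-sample thus equals $y$ with probability at least

$$|\mathcal D|^{-2}\,2^{|D\cap D'|-n}\ge\eta\,2^{|P(y)|-n}.$$

Summing over $y\in\Omega$ and using (6) completes the proof. $\square$

We now use these samples in the standard construction of a matrix product form (cf. [1]).

**Lemma 4.4.** *Suppose that $g\colon\{0,1\}^n\to\{0,1,\dots,w\}$ is a linear combination of the indicators of at most $s$ unknown terms, each of which has a $K$-core in $\mathcal D$. Given $s$, $K$, $\mathcal D$, and a value oracle for $g$, one can compute a matrix product form of $g$ with probability at least $1-\varepsilon$. The time is polynomial in $n$, $s$, $2^K$, $|\mathcal D|$, $\log w$, and $\log(1/\varepsilon)$. If $g\neq0$, the width is at most the number of these terms.*

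*Proof.* For $0\le i\le n$, delete the literals on $x_1,\dots,x_i$ from the unknown terms, and let $L_i$ be the span of the resulting indicators on $\{0,1\}^{n-i}$. Then $\dim L_i\le s$. For every prefix $p\in\{0,1\}^i$, the function $g_p:=g(p,\cdot)$ lies in $L_i$.

Delete the same literals from the members of $\mathcal D$ to obtain a list $\mathcal D_i$. By Lemma 4.3, each nonzero function in $L_i$ is nonzero at a $\mathcal D_i$-sample with probability at least $\eta$.

For each $i$, draw $s$ batches of $\lceil\eta^{-1}\ln(s(n+1)/\varepsilon)\rceil$ samples. Consider the subspace of $L_i$ that vanishes at all samples drawn so far. If it is nonzero, the next batch reduces its dimension, except with probability at most $\varepsilon/(s(n+1))$. So, with probability at least $1-\varepsilon$, evaluation at the samples is injective on every $L_i$.

Assume this event. The oracle then lets us find all linear relations among any given functions $g_p$ with prefixes of the same length. In particular, we detect the trivial case $g=0$.

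Otherwise, we construct sets $\mathcal B_i$ of prefixes such that $(g_q)_{q\in\mathcal B_i}$ is a basis of the span of all $g_p$ with $p\in\{0,1\}^i$. Let $\mathcal B_0$ consist of the empty prefix. Given $\mathcal B_{i-1}$, the functions $g_{pz}$ with $p\in\mathcal B_{i-1}$ and $z\in\{0,1\}$ span the required space, because linear relations persist when a coordinate is fixed. Choose a basis among them, and compute coefficients such that

$$g_{pz}=\sum_{q\in\mathcal B_i}M_i(z)_{pq}\,g_q.$$

Finally, $\mathcal B_n$ consists of one point $q$, and $g(x)=M_1(x_1)\cdots M_n(x_n)\,g(q)$. We absorb the factor $g(q)$ into $M_n$.

The width is at most $\max_i\dim L_i$. The linear systems have oracle values as entries, so all numbers have polynomial bit length. $\square$

### 4.3 The algorithm (Proof of Theorem 3.1)

Lemma 4.2 obtains cores from the function, and Lemma 4.4 obtains the function from cores. We alternate between them while exposing the vertices one at a time. A refinement of this kind is used for coverage functions in [2].

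First compute $w:=\sum_{v\in V}f(\{v\})$. Every hyperarc leaves at least one singleton, because $|T\cup H|\ge2$. Hence $W\le w\le nW$. If $w=0$, then $f=0$, so assume $w\ge1$.

For $1\le i\le n$, let $\pi_i(v):=\min\{v,i\}$, and define

$$f_i(X):=f(\pi_i^{-1}(X))\qquad(X\subseteq\{1,\dots,i\}).$$

Then $f_1=0$ and $f_n=f$, and one evaluation of $f_i$ costs one evaluation of $f$.

Replace each hyperarc $(T,H)$ of the unknown hypernetwork by $(\pi_i(T),\pi_i(H))$, and discard the pairs that cover only one vertex. This gives a nonnegative integral realization $\mathcal N_i$ of $f_i$, with at most $m$ hyperarcs and total capacity at most $w$.

Suppose that we have a matrix product form of $f_i$, where $i<n$. We compute one of $f_{i+1}$ as follows.

1. Apply Lemma 4.2 to $f_i$, obtaining families $\mathcal T$ and $\mathcal H$ for the tail and head sets of $\mathcal N_i$.
2. Let $\mathcal D$ be the list of terms with indicators $a_{T_0-i}\,b_{H_0-i}$, where $T_0\in\mathcal T$, $H_0\in\mathcal H$, and $(T_0-i)\cap(H_0-i)=\emptyset$.
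3. Apply Lemma 4.4 to $f_{i+1}$ with this list, $s:=3w+1$, and $K:=2K_0+4$.

We check the hypothesis of Lemma 4.4. Let $(T,H)$ be a hyperarc of $\mathcal N_{i+1}$. If its image under $\pi_i$ is discarded, then $T,H\subseteq\{i,i+1\}$, and $\emptyset$ is a $2$-core of both sets. Otherwise, $\mathcal T$ contains a $K_0$-core $T_0$ of $\pi_i(T)$. Since $\pi_i(T)-i=T\setminus\{i,i+1\}$, the set $T_0-i$ is a $(K_0+2)$-core of $T$. The same argument applies to $H$.

By (2), $f_{i+1}$ is a linear combination of the constant $1$, the functions $a_T$ and $b_H$, and the products $a_Tb_H$ with $T\cap H=\emptyset$, where $(T,H)$ ranges over $\mathcal N_{i+1}$. These are indicators of at most $3m+1\le s$ terms. Since $\emptyset\in\mathcal T\cap\mathcal H$, each of these terms has a $K$-core in $\mathcal D$, as required.

In every round, $|\mathcal D|=\mathrm{O}(n^2w^4)$ and $2^K=\mathrm{O}(w^4)$. These bounds do not grow from round to round, because the cores are recomputed from the exact function $f_i$.

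There are fewer than $3n$ calls to the two lemmas. We run each with failure probability $\varepsilon/(3n)$, and stop if a call reports failure or exceeds its time bound. The total time is polynomial. With probability at least $1-\varepsilon$, the last call returns a matrix product form of $f$ of width at most $3m+1$. $\square$

**Remark 2.** We have not optimized the polynomial. The proof uses $\mathrm{O}(n^6w^{20}\log(nw/\varepsilon))$ evaluations. An actual nonnegative realization can be found from the output by exhaustive search, with no further evaluations. We do not know whether one can be found in time polynomial in $n$ and $W$.

### 4.4 Cancellation along intervals (Proofs of Theorems 3.2 and 3.4)

Call an integral directed hypernetwork *almost nonnegative* if its negative capacities occur only on arcs.

**Lemma 4.5.** *Let $\emptyset\ne U\subseteq V$ and $r\in V$. Each of $a_U-a_r$ and $b_U-b_r$ has an almost nonnegative realization that uses only vertices of $U+r$, has total capacity at most $2^{|U|+1}$, and has at most $\binom{|U|}2$ hyperarcs other than arcs.*

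*Proof.* Order $U$ linearly. For each nonempty interval $I$ of this order, put $e_I:=a_I-a_r$. Since $\delta_{p,q}=a_q-a_{\{p,q\}}$, we have

$$e_{\{i\}}=\delta_{r,i}-\delta_{i,r},\qquad e_{\{i,j\}}=e_{\{j\}}-\delta_{i,j}.$$

Let $|I|\ge3$, and let $i,j$ be the endpoints of $I$. The hyperarc from the interior of $I$ to its endpoints satisfies

$$\delta_{I\setminus\{i,j\},\{i,j\}}=a_i+a_j-a_{\{i,j\}}-a_{I-i}-a_{I-j}+a_I.$$

Rearranging gives

$$e_I=\delta_{I\setminus\{i,j\},\{i,j\}}+e_{I-i}+e_{I-j}-\delta_{i,j}-e_{\{i\}}.$$

Both $I-i$ and $I-j$ are intervals. This recursion therefore yields an almost nonnegative realization of $e_U$. Apart from arcs, it uses one hyperarc for each interval of length at least $3$.

Let $t_d$ be the largest total capacity obtained for an interval of length $d$. Then $t_1\le2$, $t_2\le3$, and $t_d\le2t_{d-1}+4$ for $d\ge3$. Hence $t_d\le2^{d+1}-4$ for $d\ge2$.

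Exchanging all tail and head sets gives the statement for $b_U-b_r$. $\square$

Let $\emptyset\ne Y\subsetneq V$ and $r\in V$. Since $a_r+b_r=1$, equation (2) gives

$$\mathbf 1_Y=\delta_{V\setminus Y,\,Y}+(a_{V\setminus Y}-a_r)+(b_Y-b_r).\tag{7}$$

By Lemma 4.5, $\mathbf 1_Y$ has an almost nonnegative realization of total capacity at most $2^{n+2}$, with at most $n^2$ hyperarcs other than arcs. Each arc of negative capacity lies within $Y+r$ or within $(V\setminus Y)+r$.

*Proof of Theorem 3.2.* The function $f_0$ is realized by giving capacity $2^{n+2}$ to each of the $n(n-1)$ arcs. Adding the above realization of $\mathbf 1_Y$ leaves all capacities nonnegative and gives the stated size bounds.

Let $q_Y$ be the probability that the algorithm evaluates $Y$ when run on $f_0$. With the same random choices, the runs on $f_0$ and $f_0+\mathbf 1_Y$ coincide unless $Y$ is evaluated. The run on $f_0+\mathbf 1_Y$ therefore outputs $f_0$ with probability at least $2/3-q_Y$. This probability is at most $1/3$, so $q_Y\ge1/3$. Summing over $Y$ gives the bound. $\square$

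*Proof of Theorem 3.4.* (i) After adding a multiple of $|X|\,|V\setminus X|$, we may assume $g\ge0$. Then $g$ is a nonnegative combination of the functions $\mathbf 1_Y$ with $\emptyset\ne Y\subsetneq V$. By (7), it has a realization whose negative capacities occur only on arcs. Adding a large capacity to every arc makes this realization nonnegative.

(ii) We encode a quadratic inequality in a second difference, an idea familiar from the hardness of recognizing submodular polynomials of degree four [7]. The additional point is that (7) produces a realization whenever the inequality holds.

Let $G$ be an undirected graph with unit capacities on a nonempty vertex set $N$, and let $k\ge1$ be an integer. It is coNP-complete to decide whether $g:=k-\kappa_G$ is nonnegative on $2^N$ [8].

Add two new vertices $u,v$, and put $V:=N\cup\{u,v\}$ and $n:=|V|$. Let $G'$ be the complete graph on $V$ without the edge $\{u,v\}$. Define

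$$f(X):=M\kappa_{G'}(X)+\delta_{\{u,v\}}(X)\,g(X\cap N),\qquad M:=k\,2^{2n+1}.$$

This function is symmetric, vanishes at $\emptyset$, and is a polynomial of degree at most $4$ in $x$. By (3), we can compute in polynomial time a signed undirected realization with hyperedges of size at most $4$.

If $f$ has a nonnegative directed realization, then $f$ is submodular. For every $Y\subseteq N$, this gives

$$0\le f(Y+u)+f(Y+v)-f(Y)-f(Y+u+v)=2g(Y).$$

Conversely, suppose that $g\ge0$. We have

$$f-M\kappa_{G'}=\sum_{Y\subseteq N}g(Y)\,(\mathbf 1_{Y+u}+\mathbf 1_{Y+v}).$$

Realize each of these $2^{n-1}$ indicators by (7), with $r\in N$. Each of the sets $Y+u$ and $Y+v$ separates $u$ from $v$, so no arc of negative capacity joins $u$ and $v$. Since $0\le g\le k$, every other arc has capacity at least $-k\,2^{n-1}2^{n+2}=-M$ in the sum. Adding $M\kappa_{G'}$ raises the capacity of each such arc by $M$, and we obtain a nonnegative directed realization of $f$. $\square$

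### 4.5 Intersections of hyperedges (Proof of Theorem 3.3)

Let $c$ be the capacity function of $\mathcal N$. Let $S\subseteq V$ be nonempty and of even size, and partition $V\setminus S$ into $X$ and $Y$. Then

$$-\sum_{Z\subseteq S}(-1)^{|Z|}\kappa_{\mathcal N}(X\cup Z)=\sum_{F\supseteq S}c(F)\bigl([F\setminus S\subseteq X]+[F\setminus S\subseteq Y]\bigr).\tag{8}$$

Indeed, a hyperedge $F\not\supseteq S$ contributes nothing to the alternating sum. If $F\supseteq S$, the summands $b_F$ and $a_F$ of $\delta_F$ contribute only at $Z=S$ and $Z=\emptyset$, respectively.

Let $E$ be a hyperedge of $\mathcal N'$. If $|E|$ is even, put $S_1=S_2:=E$. If $|E|$ is odd, choose distinct $u_1,u_2\in E$ and put $S_j:=E-u_j$. For $j=1,2$, let

$$\mathcal F_j:=\{\,F\supseteq S_j\mid c(F)>0\,\}.$$

Since $|E\setminus S_j|\le1$ and $\mathcal N'$ is nonnegative, the right-hand side of (8) for $\mathcal N'$ and $S=S_j$ is positive for every partition. It is then positive for $\mathcal N$ as well. This implies:

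$(*)$ For every $X\subseteq V\setminus E$ and $j\in\{1,2\}$, some $F\in\mathcal F_j$ satisfies $F\setminus E\subseteq X$ or $F\cap X=\emptyset$.

We now adapt Lovász's argument that a hypergraph is 2-colorable if no two hyperedges meet in exactly one vertex [12]. Choose a minimal $X\subseteq V\setminus E$ for which there are $F_1\in\mathcal F_1$ and $F_2\in\mathcal F_2$ with $F_1\setminus E\subseteq X$ and $F_2\setminus E\subseteq X$. Such a set exists, because both families are nonempty by $(*)$.

If $X=\emptyset$, then $F_1\cap F_2\subseteq E$. Otherwise, take $v\in X$. By minimality, one of the families, say $\mathcal F_1$, has no member $F$ with $F\setminus E\subseteq X-v$. By $(*)$, it has a member disjoint from $X-v$. Replacing $F_1$ by this member gives $F_1\cap F_2\subseteq E+v$.

In both cases $F_1\cap F_2\supseteq S_1\cap S_2$, and the latter set misses at most two vertices of $E$. Hence $|E\mathbin\triangle(F_1\cap F_2)|\le3$.

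It remains to give the algorithm. If $\mathcal N$ has $m$ hyperedges, we can list a family $\mathcal C$ of at most $m^2(n+1)^3$ sets that contains every hyperedge of every nonnegative undirected realization. We seek $c'\colon\mathcal C\to\mathbb R_{\ge0}$ such that

$$h:=\sum_{E\in\mathcal C}c'(E)\,\delta_E-\kappa_{\mathcal N}$$

vanishes. The function $h$ lies in the span of the functions $\delta_F$, where $F$ ranges over $\mathcal C$ and the hyperedges of $\mathcal N$. So $h=0$ if and only if $\sum_{X\subseteq V}h(X)\delta_F(X)=0$ for all these $F$.

Each number $\sum_X\delta_E(X)\delta_F(X)$ is a signed sum of at most nine subcube sizes, and can be computed directly. We thus obtain a linear program of polynomial size whose feasible solutions are exactly the nonnegative undirected realizations of $\kappa_{\mathcal N}$. $\square$

## References

[1] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, S. Varricchio: Learning functions represented as multiplicity automata. *Journal of the ACM*, **47** (2000), 506–530.

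[2] D. Chakrabarty, Z. Huang: Testing coverage functions. *Proceedings of ICALP*, 2012, 170–181.

[3] D. Chakrabarty, H. Liao: Query complexity of hypergraph connectivity and learnability using CUT oracles. arXiv:2607.01216, 2026.

[4] Y. Chen, S. Khanna, A. Nagda: Sublinear time hypergraph sparsification via cut and edge sampling queries. arXiv:2106.10386, 2021.

[5] Y. E. Erginbas, J. S. Kang, E. Polito, K. Ramchandran: Adaptive sparse Möbius transforms for learning polynomials. arXiv:2602.06246, 2026.

[6] S. Fujishige, S. B. Patkar: Realization of set functions as cut functions of graphs and hypergraphs. *Discrete Mathematics*, **226** (2001), 199–210.

[7] G. Gallo, B. Simeone: On the supermodular knapsack problem. *Mathematical Programming*, **45** (1989), 295–309.

[8] M. R. Garey, D. S. Johnson, L. Stockmeyer: Some simplified NP-complete graph problems. *Theoretical Computer Science*, **1** (1976), 237–267.

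[9] M. X. Goemans, N. J. A. Harvey, S. Iwata, V. Mirrokni: Approximating submodular functions everywhere. *Proceedings of SODA*, 2009, 535–544.

[10] M. Kapralov, R. Krauthgamer, J. Tardos, Y. Yoshida: Towards tight bounds for spectral sparsification of hypergraphs. arXiv:2011.06530, 2020.

[11] M. Kocaoglu, K. Shanmugam, A. G. Dimakis, A. Klivans: Sparse polynomial learning and graph sketching. arXiv:1402.3902, 2014.

[12] L. Lovász: *Combinatorial Problems and Exercises*. North-Holland, 1979.

[13] R. Paturi, P. Pudlák, F. Zane: Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*, 1999, Article 11.

[14] T. Soma, Y. Yoshida: Spectral sparsification of hypergraphs. *Proceedings of SODA*, 2019, 2570–2581.

[15] Y. Yamaguchi: Realizing symmetric set functions as hypergraph cut capacity. *Mathematical Engineering Technical Reports*, METR 2014–28, The University of Tokyo, 2014.
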